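\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Qo}{\mc Q^{(1)}}
\newcommand{\Qp}{\mc Q^{(1)}_p}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{A characterization of quantum channels with strongly additive coherent information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel is strongly additive if its coherent information is additive with that of every other channel. Its quantum capacity then has a single-letter formula and does not depend on which other channels are available. Hadamard channels have this property, but no necessary and sufficient condition has been known.

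We give one for all finite-dimensional channels, through an exact minimax formula for the largest amount by which a channel can increase the coherent information of a partner. When the coherent information has a full-rank maximizer, the condition is that one measurement lies between the output and the environment, in the order of informational degradability at that input. Among qubit-to-qubit channels with positive coherent information, only dephasing channels are strongly additive. For amplitude damping at every rate in $(0,1/2)$, the quantum capacity itself is non-additive with a suitable partner. We also construct strongly additive channels with positive capacity that are not degradable, and we prove that no algorithm decides strong additivity for general channels.
\end{abstract}
\tableofcontents

\section{Introduction}
The quantum capacity of a noisy channel $\mc N$ is the highest rate at which it transmits quantum information reliably. By the LSD theorem \cite{Lloyd,Shor02,Devetak},
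\begin{equation}
\mc Q(\mc N)=\lim_{n\to\infty}\frac1n\Qo(\mc N^{\otimes n}),
\end{equation}
where $\Qo$ is the maximal coherent information. The limit is needed because the inequality
\begin{equation}\label{super}
\Qo(\mc N\otimes\mc M)\ge\Qo(\mc N)+\Qo(\mc M)
\end{equation}
can be strict \cite{DSS}. The capacity is superadditive as well \cite{SY,SS09,LLSSS}, so the value of a channel depends on what it is used with. We call $\mc N$ \emph{weakly additive} if $\mc Q(\mc N)=\Qo(\mc N)$, and \emph{strongly additive} if \eqref{super} is an equality for every $\mc M$.

Weak additivity holds for degradable channels \cite{DS} and under weaker comparisons of the output with the environment \cite{Watanabe,CLS,HRF}. Such comparisons can hold without degradability \cite{ZW}. Weak additivity also holds for all channels with sufficiently low noise \cite{BLL,low}, although low-noise depolarizing channels are not strongly additive \cite{BLL}.

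Much less is known about strong additivity. It holds for Hadamard channels \cite{BHTW,WY}, and it passes to any channel simulated by a Hadamard channel with the same coherent information \cite{WY,SW}. Its failure is measured by the \emph{potential coherent information} \cite{SSW,WY}
\begin{equation}
\Qp(\mc N)=\sup_{\mc M}\big[\Qo(\mc N\otimes\mc M)-\Qo(\mc M)\big],
\end{equation}
which Winter and Yang bounded by the entanglement of formation of $\mc N$. Smith and Wu \cite{SW} studied additivity with restricted classes of partners. They proved that informationally degradable channels are additive with one another, and they pointed out that a characterization of additivity is missing.

The main contribution of this paper is such a characterization for strong additivity. Theorem~\ref{thm:formula} gives an exact formula for $\Qp(\mc N)$, valid for every finite-dimensional channel, in which the partner channel no longer appears. If $\Qo(\mc N)$ is attained at a full-rank state $\sigma$, the resulting criterion is as follows (Theorem~\ref{thm:criterion}). \emph{The channel, with output $B$ and environment $E$, is strongly additive if and only if there is a measurement $X$ of its input $A$ such that}
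\begin{equation}\label{sandwich}
I(W;B)\ge I(W;X)\ge I(W;E)\quad\text{for every state }\rho_{AW}\text{ with }\rho_A=\sigma .
\end{equation}
With the middle term removed, \eqref{sandwich} characterizes additivity with all degradable channels. So the mechanism of \cite{SW}, imposed only at the optimal input, is also necessary. The main new tool is a channel that makes the sender encrypt a chosen subsystem, so that this subsystem in effect reaches neither the receiver nor the environment.

We draw three consequences. First, if no measurement satisfies the second inequality in \eqref{sandwich}, then a violation persists when the partner is assigned its full regularized capacity. This classifies the qubit channels with positive coherent information, and it shows that arbitrarily weak amplitude damping has non-additive quantum capacity. Second, there are strongly additive channels that no degradable channel with the same coherent information can simulate. Third, strong additivity is undecidable, so no algorithm can replace our general criterion, which involves auxiliary systems of unbounded dimension.

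Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:general} proves the characterization. Sections~\ref{sec:qubit}, \ref{sec:flag} and \ref{sec:games} treat the three consequences in turn.

\section{Preliminaries}\label{sec:prelim}
\subsection{Quantum channels and coherent information}
All quantum systems are finite-dimensional, and logarithms are natural. We write $d_A$ for the dimension of $A$ and $\pi_A$ for its maximally mixed state. An isometry $A\to BE$ generates the complementary channels $\mc N^{A\to B}$ and $(\mc N^c)^{A\to E}$. We put
\[
I_c(\rho_A,\mc N)=S(B)-S(E),\qquad \Qo(\mc N)=\max_{\rho_A}I_c(\rho_A,\mc N),
\]
and call a maximizer an \emph{optimal input}. Entropies involving $B$ or $E$ are evaluated after the isometry is applied.

A channel is \emph{degradable} if $\mc N^c=\mc D\circ\mc N$ for some channel $\mc D$. It is \emph{symmetric} if $\mc N$ and $\mc N^c$ are both degradable, and then $\mc Q(\mc N)=0$. It is \emph{Hadamard} if $\mc N^c$ is entanglement-breaking. Strong additivity means $\Qp(\mc N)=\Qo(\mc N)$, and by iteration it implies
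\begin{equation}\label{capadd}
\mc Q(\mc N\otimes\mc M)=\Qo(\mc N)+\mc Q(\mc M)\quad\text{for all }\mc M.
\end{equation}

A \emph{broadcast channel} $\Lambda^{A'\to UV}$ is any channel with two outputs; it need not be an isometry. In a \emph{flagged mixture}, a randomly chosen branch is applied and its label is given to both outputs (for an ordinary channel, to the output and the environment). Differences of the two output entropies are then averaged over the branches. For direct sums, $\Qo(\mc N_0\oplus\mc N_1)=\max_i\Qo(\mc N_i)$ \cite{FW}.

\subsection{Measurements and comparison at a fixed input}
A \emph{measurement} $X$ of $A$ is a positive Borel measure $\mu$ on the density operators of $A$ with $\int\tau\,d\mu(\tau)=I_A$. A finite POVM $\{M_x\}$ corresponds to masses $\Tr M_x$ at the points $M_x/\Tr M_x$. For a state $\rho_{AW}$, write $\Tr_A[(\tau\otimes I)\rho_{AW}]=p_\tau\omega_\tau$ with $\omega_\tau$ a state, and set
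\[
S(W|X)=\int p_\tau S(\omega_\tau)\,d\mu(\tau),\qquad I(W;X)=S(W)-S(W|X).
\]
Every $\mu$ has total mass $d_A$, so the measurements form a weak$^*$ compact convex set. The function $S(W|X)$ is affine and continuous on this set.

\begin{definition}
Let $\sigma$ be a state of $A$, and let $Y_1,Y_2$ be outputs of channels or measurements on $A$. We write $Y_1\succeq_\sigma Y_2$ if $I(W;Y_1)\ge I(W;Y_2)$ for every quantum system $W$ and every $\rho_{AW}$ with $\rho_A=\sigma$.
\end{definition}
Informational degradability \cite{CLS,SW} is the condition that $B\succeq_\sigma E$ for all $\sigma$.

We use the minimax theorem \cite{Sion} in the following form. If $\mc F$ is a convex family of continuous affine functions on a compact convex set, then $\min_X\sup_{f\in\mc F}f(X)=\sup_{f\in\mc F}\min_Xf(X)$.

\subsection{Entropy inequalities}
We use strong subadditivity, data processing, Pinsker's inequality and the gentle measurement lemma freely \cite{Wilde}. The conditional entropy $S(U|Z)$ is continuous in trace norm, with a modulus depending only on $d_U$ \cite{Winter}. As in \cite{CLS,SW}, we use the telescoping identity
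\begin{equation}\label{tele}
S(U^n)-S(V^n)=\sum_{i=1}^n\big[S(U_iZ_i)-S(V_iZ_i)\big],\qquad Z_i=V_1\cdots V_{i-1}U_{i+1}\cdots U_n.
\end{equation}
For $\xi>0$ with eigenvalues $\xi_i$ and Hermitian $Y$, the BKM form is, in an eigenbasis of $\xi$,
\[
g_\xi(Y)=\sum_{i,j}|Y_{ij}|^2\,\ell(\xi_i,\xi_j),\qquad \ell(u,v)=\frac{\log u-\log v}{u-v},\quad \ell(u,u)=\frac1u.
\]
It does not increase when a channel is applied to $\xi$ and $Y$ \cite{Petz96}. Moreover \cite{GR}, $\xi'\ge\lambda\xi$ with $\lambda>0$ implies $g_{\xi'}\le g_\xi/\lambda$, and for states $\xi$ and $\xi+Y$,
\begin{equation}\label{bkm}
D(\xi+Y\|\xi)=\int_0^1(1-t)\,g_{\xi+tY}(Y)\,dt\le g_\xi(Y).
\end{equation}

\section{General characterization of channels with strongly additive coherent information}\label{sec:general}
Fix a channel $\mc N$. For a measurement $X$ of $A$ and a state $\rho_{AUV}$, define
\begin{equation}\label{Gamma}
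\Gamma(X,\rho)=S(BU)-S(EV)-S(U|X)+S(V|X).
\end{equation}

\begin{theorem}\label{thm:formula}
For every channel $\mc N$,
\begin{equation}\label{formula}
\Qp(\mc N)=\sup_{\rho_{AUV}}\min_X\Gamma(X,\rho)=\min_X\sup_{\rho_{AUV}}\Gamma(X,\rho),
\end{equation}
where $U,V$ range over all finite-dimensional systems. Hence $\mc N$ is strongly additive if and only if one measurement $X$ satisfies $\Gamma(X,\rho)\le\Qo(\mc N)$ for all $\rho_{AUV}$.
\end{theorem}

The upper bound on $\Qp$ abstracts the known proof for Hadamard channels \cite{BHTW,WY}. For the lower bound we must turn a state $\rho_{AUV}$ into a partner channel. The state is produced by a broadcast channel whose dilation has a third output $F$. An ordinary channel has to give $F$ to the receiver or to the environment, and either choice changes the entropies. We first remove this obstacle.

\subsection{Broadcast channels as ordinary channels}
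Let $\Lambda^{A'\to UV}$ have an isometric dilation $A'\to UVF$, and put $d=d_F$. The Weyl unitaries $T_1,\dots,T_{d^2}$ on $F$ satisfy $d^{-2}\sum_kT_kYT_k^\dagger=\Tr(Y)\pi_F$; this is the quantum one-time pad \cite{AMTW}. Let $K=K_1\cdots K_m$ consist of $m$ key registers, each of dimension $d^2$. The channel $\mc M_{\Lambda,m}$ has input $A'K$ and acts as follows.
\begin{enumerate}
\item Apply the dilation to $A'$, and choose a flag $J\in\mathbb Z_m$ uniformly.
\item Apply $\sum_k\kb kk_{K_J}\otimes T_k$ to $K_JF$.
\item Send $B'=JUK$ to the receiver and $E'=JVF$ to the environment.
\end{enumerate}
The sender supplies the keys and may bias them. But she then loses their whole entropy deficit at the receiver, and regains only a fraction $1/m$ of it at the environment.

\begin{lemma}\label{lem:keys}
Put $c=(2m-1)\log d$ and $\varepsilon_m=\frac2m\log d_{A'}$. Below, entropies involving $U$ or $V$ are those produced by $\Lambda$.
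\begin{enumerate}
\item For every channel $\mc N$ and every state $\rho_{AA'}$,
\[
I_c(\rho_{AA'}\otimes\pi_K,\ \mc N\otimes\mc M_{\Lambda,m})=c+S(BU)-S(EV).
\]
\item For every $n$, every system $Z$ and every state on $(A'K)^nZ$,
\[
S(B'^nZ)-S(E'^nZ)\le n(c+\varepsilon_m)+S(U^nZ)-S(V^nZ).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The entropy of the flags cancels, so we condition on them and average.

1) For each value of $J$, the two states are $\rho_{BU}\otimes\pi_K$ and $\rho_{EV}\otimes\pi_F$.

2) The isometry commutes with diagonal unitaries on the keys. Dephasing the input keys therefore leaves the state of $E'^nZ$ unchanged, and it dephases the keys in $B'^nZ$, which cannot lower the entropy. So we may assume that the collection $\mathbf K$ of all $nm$ keys is classical. Put
\[
t=2nm\log d-S(\mathbf K|Z)\ge0 .
\]
For every value of the flags, strong subadditivity gives
\begin{equation}\label{bob}
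S(U^n\mathbf KZ)\le S(U^nZ)+2nm\log d-t .
\end{equation}
For flags $\mathbf j\in\mathbb Z_m^n$, let $K_{\mathbf j}$ be the $n$ selected keys, and put
\[
t_{\mathbf j}=2n\log d-S(K_{\mathbf j}|A'^nZ)=D\big(\rho_{K_{\mathbf j}A'^nZ}\,\big\|\,\pi_{K_{\mathbf j}}\otimes\rho_{A'^nZ}\big).
\]
The channel from $K_{\mathbf j}A'^nZ$ to $V^nF^nZ$ maps the second argument to $\rho_{V^nZ}\otimes\pi_{F^n}$. By data processing,
\begin{equation}\label{eve}
S(V^nF^nZ)_{\mathbf j}\ge S(V^nZ)+n\log d-t_{\mathbf j}.
\end{equation}
The $m$ shifts $\mathbf j+(r,\dots,r)$, $r\in\mathbb Z_m$, select a partition of $\mathbf K$. Subadditivity of conditional entropy gives
\[
\sum_rt_{\mathbf j+(r,\dots,r)}\le 2nm\log d-S(\mathbf K|A'^nZ)=t+I(\mathbf K;A'^n|Z)\le t+2n\log d_{A'}.
\]
So the average of $t_{\mathbf j}$ is at most $t/m+n\varepsilon_m$. Subtract the average of \eqref{eve} from \eqref{bob}, and use $t/m\le t$.
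\end{proof}

\subsection{The formula for the potential coherent information}
The partner must also be kept from doing better on inputs other than the intended one. We arrange this with a supporting hyperplane and a rare branch of large entropy, following Shor's channel extension \cite{Shor04}.

\begin{lemma}\label{lem:tilt}
Let $\rho_{AUV}$ be a state and $\eta>0$. There are a purification $\varphi_{AA'}$ of $\rho_A$, a broadcast channel $\Lambda^{A'\to U'V'}$ and a number $\alpha$ with the following properties.
\begin{enumerate}
\item On every input, $S(U')-S(V')\le\alpha$.
\item On the input $\varphi_{AA'}$, $S(BU')-S(EV')\ge\alpha+\min_X\Gamma(X,\rho)-\eta$.
\item If $U$ is trivial, then $S(U'Z)-S(V'Z)\le\alpha$ on every separable input $\omega_{A'Z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $d_{A'}=\operatorname{rank}\rho_A$, so that $\varphi_{A'}>0$. There is a channel $\Lambda_0^{A'\to UV}$ with $\rho_{AUV}=(\id\otimes\Lambda_0)(\varphi)$. Let $f(\omega)$ be $S(U)-S(V)$ evaluated on $\Lambda_0(\omega)$. Let $\hat f(\omega)$ be the supremum of $\sum_xp_xf(\omega_x)$ over finite ensembles with average $\omega$.

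The function $\hat f$ is bounded and concave, and $\varphi_{A'}$ is in the relative interior of the state space. So there is a Hermitian $G$ with
\[
f(\omega)\le\Tr G\omega\ \text{ for all states }\omega,\qquad \hat f(\varphi_{A'})=\Tr G\varphi_{A'}.
\]
Every finite ensemble with average $\varphi_{A'}$ can be prepared by measuring $A$. Thus $\hat f(\varphi_{A'})\le\max_X[S(U|X)-S(V|X)]$, and
\begin{equation}\label{support}
S(BU)-S(EV)-\Tr G\varphi_{A'}\ge\min_X\Gamma(X,\rho).
\end{equation}

For $\delta\in(0,1)$ put $\alpha=(1-\delta)\|G\|$ and $H=\alpha I-(1-\delta)G\ge0$. Choose an integer $L\ge2$ with $H_0:=H/(\delta\log L)\le I$. Let $\Lambda$ be the following flagged mixture. With probability $1-\delta$ it applies $\Lambda_0$. With probability $\delta$ it measures $\{H_0,I-H_0\}$ and gives the outcome $Y$ to both outputs; on the first outcome, $U'$ also receives a maximally mixed state of dimension $L$.

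For any input $\omega_{A'Z}$, the second branch contributes $\Tr H\omega_{A'}$ to the entropy difference. Hence
\[
S(U'Z)-S(V'Z)=\alpha+(1-\delta)\big[S(UZ)-S(VZ)-\Tr G\omega_{A'}\big].
\]
With $Z$ trivial this gives 1). If $U$ is trivial and $\omega_{A'Z}=\sum_yp_y\omega_y\otimes\zeta_y$, concavity of conditional entropy gives $-S(V|Z)\le\sum_yp_yf(\omega_y)\le\Tr G\omega_{A'}$. This gives 3). On the input $\varphi$,
\[
S(BU')-S(EV')=\alpha+(1-\delta)\big[S(BU)-S(EV)-\Tr G\varphi_{A'}\big]+\delta\big[S(B|Y)-S(E|Y)\big].
\]
The last term is at least $-\delta\log d_E$, so \eqref{support} gives 2) for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\textbf{Upper bound.} Let $\mc M$ be generated by an isometry $A'\to UV$. Apply this isometry to an optimal input of $\mc N\otimes\mc M$, obtaining $\rho_{AUV}$. For every $X$, the quantity $S(U|X)-S(V|X)$ is an average of coherent informations of $\mc M$. Therefore
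\[
\Qo(\mc N\otimes\mc M)-\Qo(\mc M)\le\min_X\Gamma(X,\rho).
\]

\textbf{Lower bound.} Given $\rho_{AUV}$ and $\eta>0$, take $\Lambda$ from Lemma~\ref{lem:tilt} and put $\mc M=\mc M_{\Lambda,m}$. The two lemmas give
\[
\Qo(\mc M)\le c+\varepsilon_m+\alpha,\qquad \Qo(\mc N\otimes\mc M)\ge c+\alpha+\min_X\Gamma(X,\rho)-\eta .
\]
Subtract, and let $m\to\infty$ and then $\eta\to0$. This proves the first equality in \eqref{formula}.

\textbf{Minimax.} Take finitely many states $\rho^s_{AUV}$, with auxiliary systems embedded in common spaces, and probabilities $p_s$. Form their mixture and append a classical copy $T$ of $s$ to each of $U$ and $V$. The terms $S(T)$ and $S(T|X)$ cancel in \eqref{Gamma}, so the resulting state $\rho$ satisfies
\begin{equation}\label{affine}
\Gamma(X,\rho)=\sum_sp_s\Gamma(X,\rho^s)\quad\text{for all }X.
\end{equation}
This holds even when the marginals $\rho^s_A$ differ. The functions $\Gamma(\cdot,\rho)$ thus form a convex family, and the minimax theorem gives the second equality.
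\end{proof}

\subsection{Additivity via an intermediate measurement}
\begin{theorem}\label{thm:criterion}
Suppose $\mc N$ has a full-rank optimal input $\sigma$.
\begin{enumerate}
\item $\mc N$ is strongly additive if and only if $B\succeq_\sigma X\succeq_\sigma E$ for some measurement $X$.
\item Equality holds in \eqref{super} for every degradable $\mc M$ if and only if $B\succeq_\sigma E$.
\end{enumerate}
The ``only if'' statements hold for optimal inputs of any rank.
\end{theorem}
\begin{proof}
1) When $\rho_A=\sigma$,
\begin{equation}\label{split}
\Gamma(X,\rho)=\Qo(\mc N)+\big[I(U;X)-I(U;B)\big]+\big[I(V;E)-I(V;X)\big].
\end{equation}
Suppose $\mc N$ is strongly additive, and take $X$ from Theorem~\ref{thm:formula}. Choosing $V$ trivial in \eqref{split} gives $B\succeq_\sigma X$, and choosing $U$ trivial gives $X\succeq_\sigma E$.

Conversely, the two comparisons give $\Gamma(X,\rho)\le\Qo(\mc N)$ whenever $\rho_A=\sigma$. Now let $\rho_{AUV}$ be arbitrary. Since $\sigma>0$, the operator $\sigma_t=(\sigma-t\rho_A)/(1-t)$ is a state for small $t>0$. Mix $\rho$, with weight $t$, and $\sigma_t$, with trivial auxiliary systems, as in \eqref{affine}. The mixture has marginal $\sigma$, so
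\[
t\,\Gamma(X,\rho)+(1-t)I_c(\sigma_t,\mc N)\le\Qo(\mc N).
\]
Near $\sigma$ both output supports are constant, so $I_c$ is smooth there. It has an interior maximum at $\sigma$, whence $I_c(\sigma_t,\mc N)=\Qo(\mc N)-O(t^2)$. Dividing by $t$ and letting $t\to0$ gives $\Gamma(X,\rho)\le\Qo(\mc N)$. Theorem~\ref{thm:formula} now applies.

2) Let $\rho_A=\sigma$. As in \cite{SY}, send $W$ through the erasure channel $\mc E_{1/2}$, which is symmetric. Then
\[
I_c(\rho_{AW},\mc N\otimes\mc E_{1/2})=\Qo(\mc N)+\tfrac12\big[I(W;E)-I(W;B)\big],
\]
which proves necessity.

Conversely, $B\succeq_\sigma E$ says that $S(BW)-S(EW)\le\Qo(\mc N)$ when $\rho_A=\sigma$. This difference is affine under mixtures whose label is appended to $W$. The argument in 1) therefore extends the bound to all $\rho_{AW}$. If $\mc M$ is degradable, with output $B'$ and environment $E'$, data processing gives $S(EB')-S(EE')\le S(B')-S(E')$. Hence
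\[
S(BB')-S(EE')=\big[S(BB')-S(EB')\big]+\big[S(EB')-S(EE')\big]\le\Qo(\mc N)+\Qo(\mc M).\qedhere
\]
\end{proof}

\begin{remark}
For a Hadamard channel, a measurement outcome $X$ can be obtained physically from $B$, and $E$ can be prepared from $X$. Part 1) replaces both operations by inequalities at one input. Part 2) is related to the use of erasure assistance to characterize channel orders in \cite{Hirche}.
\end{remark}

\section{Non-additivity of quantum capacity and classification of qubit channels}\label{sec:qubit}
\subsection{Partners with controlled quantum capacity}
A strict inequality in \eqref{super} need not survive regularization of $\mc M$. We now give a condition under which it does.

\begin{theorem}\label{thm:capacity}
Let $\sigma$ be an optimal input of $\mc N$. If no measurement $X$ satisfies $X\succeq_\sigma E$, then there is a channel $\mc M$ with
\begin{equation}\label{violation}
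\Qo(\mc N\otimes\mc M)>\Qo(\mc N)+\mc Q(\mc M).
\end{equation}
\end{theorem}

The proof makes the broadcast channel act rarely, so that its other uses provide almost unentangled side information. Call $\omega_{A'Z}$ \emph{$k$-extendible} if some state on $A'Z^{(1)}\cdots Z^{(k)}$ has marginal $\omega_{A'Z}$ on every $A'Z^{(j)}$. We need the following version of the bounds in \cite{BCY,BH}. Appendix~\ref{app:ext} gives a proof.

\begin{lemma}\label{lem:ext}
A $k$-extendible state $\omega_{A'Z}$ is within $d_{A'}^{5/2}\sqrt{2(\log d_{A'})/k}$ of a separable state in trace norm.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
As $\rho_{AV}$ ranges over the extensions of $\sigma$, the functions $X\mapsto I(V;E)-I(V;X)$ form a convex family, since we can append the label of a mixture to $V$. By the hypothesis and the minimax theorem, some extension has
\[
\nu:=\min_X\big[I(V;E)-I(V;X)\big]>0 .
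\]
With $U$ trivial, \eqref{split} gives $\min_X\Gamma(X,\rho)=\Qo(\mc N)+\nu$. Take $\varphi,\Lambda,\alpha$ from Lemma~\ref{lem:tilt} with $\eta=\nu/4$.

Let $\Lambda_k^{A'\to\tilde U\tilde V}$ be the flagged mixture that applies $\Lambda$ with probability $1/k$, and otherwise discards its input and gives both outputs an erasure symbol. On the input $\varphi$,
\begin{equation}\label{honest}
S(B\tilde U)-S(E\tilde V)\ge\Qo(\mc N)+\frac{\alpha+3\nu/4}{k}.
\end{equation}
For an arbitrary input to $\Lambda_k^{\otimes n}$, identity \eqref{tele} gives
\begin{equation}\label{sparse}
S(\tilde U^n)-S(\tilde V^n)=\frac1k\sum_{i=1}^n\big[S(U'|Z_i)-S(V'|Z_i)\big].
\end{equation}
Here $Z_i=\tilde V_1\cdots\tilde V_{i-1}\tilde U_{i+1}\cdots\tilde U_n$, and the $i$th term is obtained by applying $\Lambda$ to the state $\omega_{A'_iZ_i}$.

This state is $k$-extendible. Indeed, for each $j\ne i$, apply $\Lambda$ to $A'_j$ and choose one of $k$ recipients uniformly and independently. Give that recipient $V'_j$ if $j<i$ and $U'_j$ if $j>i$, and give the others the erasure symbol. Each recipient then shares $\omega_{A'_iZ_i}$ with $A'_i$.

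Combine Lemma~\ref{lem:ext}, part 3) of Lemma~\ref{lem:tilt}, and continuity of conditional entropy. For large $k$, every bracket in \eqref{sparse} is at most $\alpha+\nu/4$. The choice of $k$ depends only on $\nu,d_{A'},d_{U'},d_{V'}$, and not on $n$ or the input. Choose $m$ with $\varepsilon_m\le\nu/(4k)$, and put $\mc M=\mc M_{\Lambda_k,m}$. Lemma~\ref{lem:keys} and \eqref{honest} give
\[
\mc Q(\mc M)\le c+\frac{\alpha+\nu/2}{k},\qquad \Qo(\mc N\otimes\mc M)\ge c+\Qo(\mc N)+\frac{\alpha+3\nu/4}{k}.\qedhere
\]
\end{proof}

\subsection{A finite-dimensional necessary condition}
For $\sigma>0$, choose Kraus operators $N_1,\dots,N_r$ of $\mc N$ with $\Tr(N_a\sigma N_b^\dagger)=p_a\delta_{ab}$ and $p_a>0$. Then $r$ is the Kraus rank. For an operator $\Delta$ on $A$, define
\[
h(\Delta)=\sum_{a,b}\frac{|\Tr(N_a\Delta N_b^\dagger)|^2}{p_a},\qquad
\kappa=\sum_{i,j}h\big(\sigma^{1/2}\kb ij\big)=\sum_a\frac{\Tr\big[\mc N(I)\,N_a\sigma N_a^\dagger\big]}{p_a}.
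\]
The form $h$ is the right-logarithmic-derivative Fisher information of the environment, which is used in \cite{Iyer} to study symmetric side channels. The next bound is in the spirit of the Gill--Massar inequality \cite{GM}.

\begin{prop}\label{prop:trace}
If $\sigma>0$ and $X\succeq_\sigma E$ for some measurement $X$, then $\kappa\le d_A$.
\end{prop}
\begin{proof}
Let $\Tr\Delta=0$, let $W$ be a qubit, and fix $s\in(0,1/2)$. For small $\epsilon$,
\[
\rho_{AW}=\sigma\otimes\operatorname{diag}(1-s,s)+\epsilon\big(\Delta\otimes\kb01+\Delta^\dagger\otimes\kb10\big)
\]
is a state whose marginals do not depend on $\epsilon$. By \eqref{bkm},
\begin{align*}
I(W;E)&=\epsilon^2\sum_{a,b}|\Tr(N_a\Delta N_b^\dagger)|^2\,\ell\big((1-s)p_a,sp_b\big)+O(\epsilon^3),\\
I(W;X)&=\epsilon^2\,\ell(1-s,s)\int\frac{|\Tr\tau\Delta|^2}{\Tr\tau\sigma}\,d\mu(\tau)+O(\epsilon^3).
\end{align*}
The second expansion is uniform in $\tau$, because $\Tr\tau\sigma$ is bounded away from zero. Divide by $\epsilon^2\log(1/s)$, and let $\epsilon\to0$ and then $s\to0$. We obtain
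\begin{equation}\label{fisher}
h(\Delta)\le\int\frac{|\Tr\tau\Delta|^2}{\Tr\tau\sigma}\,d\mu(\tau).
\end{equation}
Adding $z\sigma$ to a traceless $\Delta$ adds $|z|^2$ to both sides, so \eqref{fisher} holds for all $\Delta$. Summing over $\Delta=\sigma^{1/2}\kb ij$ gives
\[
\kappa\le\int\frac{\Tr\tau^2\sigma}{\Tr\tau\sigma}\,d\mu(\tau)\le d_A.\qedhere
\]
\end{proof}

For a unital channel, $\kappa=r$. So \eqref{violation} holds, for some $\mc M$, whenever $\mc N$ is unital, has a full-rank optimal input, and has Kraus rank greater than $d_A$.

\subsection{Qubit channels}
We call a qubit-to-qubit channel \emph{dephasing} if its Kraus operators are diagonal in suitable orthonormal bases of the input and the output. This includes the unitary channels.

\begin{theorem}\label{thm:qubit}
Let $\mc N$ be a qubit-to-qubit channel with $\Qo(\mc N)>0$. If $\mc N$ is dephasing, it is strongly additive. Otherwise \eqref{violation} holds for some $\mc M$, so both strong additivity and \eqref{capadd} fail.
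\end{theorem}
\begin{proof}
Dephasing channels are Hadamard, which gives the first claim. Since $\Qo(\mc N)>0$, an optimal input $\sigma$ is not pure and the output is not a fixed pure state. Thus $\sigma>0$ and $\mc N(I)>0$. By Theorem~\ref{thm:capacity} and Proposition~\ref{prop:trace}, it suffices to show that $\kappa\le2$ forces $\mc N$ to be dephasing. This is clear for $r=1$. The matrices $Y_a=N_a\sigma^{1/2}/\sqrt{p_a}$ are Hilbert--Schmidt orthonormal, and $\kappa=\sum_a\Tr[Y_a^\dagger\mc N(I)Y_a]$.

\textbf{Case 1: $r\ge3$.} Left multiplication by $\mc N(I)$ has eigenvalues $\lambda,\lambda,2-\lambda,2-\lambda$ with $0<\lambda\le1$. So $\kappa$ is at least the sum of the three smallest, which is $2+\lambda>2$.

\textbf{Case 2: $r=2$.} Put $\mc K=\operatorname{span}\{N_1,N_2\}$. A two-dimensional space of singular $2\times2$ matrices has a common kernel or a common one-dimensional range. Trace preservation excludes the former, and $\mc N(I)>0$ excludes the latter. So $\mc K=N\mc L$ with $N$ invertible and $\mc L=\operatorname{span}\{I,T\}$ two-dimensional. By the Cayley--Hamilton theorem $\mc L$ is an algebra, hence $\mc KL\subseteq\mc K$ for $L\in\mc L$. For such $L$, Parseval's identity gives
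\[
h(\sigma L^\dagger)=\sum_{b}\sum_a\big|\Tr\big[Y_a(N_bL\sigma^{1/2})^\dagger\big]\big|^2=\sum_b\|N_bL\sigma^{1/2}\|_2^2=\Tr L\sigma L^\dagger .
\]
The matrices $\sigma^{1/2}\kb ij$ form an orthonormal basis for the inner product $\Tr(\Delta^\dagger\sigma^{-1}\Delta')$, so $\kappa$ is the trace of the positive form $h$ in this inner product. We have just shown that $h$ equals the squared norm on a two-dimensional subspace. If $\kappa\le2$, then $h$ vanishes on the orthogonal complement. Hence the linear map $\mc N^c$ has rank at most two.

The range of its adjoint is $\operatorname{span}\{N_b^\dagger N_a\}$. This space contains $I$, is closed under adjoints, and has dimension at most two. It is therefore diagonal in some orthonormal basis $|0\rangle,|1\rangle$. Then $\operatorname{span}\{N_a|0\rangle\}$ and $\operatorname{span}\{N_b|1\rangle\}$ are orthogonal nonzero subspaces of $\mathbb C^2$, so $\mc N$ is dephasing.
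\end{proof}

\begin{corollary}
Let $\mc A_\gamma$ be the qubit amplitude damping channel with $0<\gamma<1/2$. There is a channel $\mc M$ with
\[
\mc Q(\mc A_\gamma\otimes\mc M)>\mc Q(\mc A_\gamma)+\mc Q(\mc M).
\]
\end{corollary}
\begin{proof}
In this range $\mc A_\gamma$ is degradable and $\mc Q(\mc A_\gamma)=\Qo(\mc A_\gamma)>0$ \cite{Wilde}. It is not unital, hence not dephasing.
\end{proof}

The partner depends on $\gamma$ and has a large capacity of its own. By \cite{DS}, it cannot be degradable.

\section{Analysis of flagged mixtures with the cloning channel}\label{sec:flag}
Flagged mixtures were proposed in \cite{SW} as a source of non-degradable channels that are additive with degradable ones. We show that some of them are additive with every channel.

Let $\Pi$ project onto the symmetric subspace of two qubits. The cloning channel is $\mc C(\rho)=\frac23\Pi(\rho\otimes I)\Pi$, with Kraus operators $C_a|\psi\rangle=\sqrt{2/3}\,\Pi|\psi\rangle|a\rangle$ for $a=0,1$. On states, $\mc C^c(\rho)=(I+\rho^T)/3$. Up to a unitary, this multiplies the Bloch vector by $-1/3$. For any channel $\mc L$ with qubit input, put
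\[
\mc N_{q,\mc L}=(1-q)\kb00\otimes\mc C+q\kb11\otimes\mc L .
\]

\subsection{Strong additivity}
\begin{theorem}\label{thm:cloner}
For $0\le q\le1/100$ and every qubit-input channel $\mc L$, the channel $\mc N_{q,\mc L}$ is strongly additive.
\end{theorem}
\begin{proof}
\textbf{The optimal input.} Let $\sigma$ be optimal, with Bloch vector of length $r$, and put $\phi(r)=\sum_{j\ge1}r^{2j}/(2j(2j-1))$. The eigenvalues of $\mc C(\sigma)$ are $(1\pm r)/3$ and $1/3$, so
\begin{equation}\label{cloneIc}
I_c(\sigma,\mc C)=\log\tfrac32-\tfrac23\phi(r)+\phi(r/3)\le\log\tfrac32-\tfrac59\phi(r).
\end{equation}
We have $\phi(r)\ge r^2/2$ and $|I_c(\cdot,\mc L)|\le\log2$. Comparison with the input $\pi_A$ gives $\frac5{18}(1-q)r^2\le2q\log2$. Hence $r\le1/4$, and $\sigma\ge\frac34\pi_A$.

\textbf{The measurement.} Let $X_0$ measure one of the Pauli operators $P_1,P_2,P_3$, chosen uniformly. Its POVM is $\{\frac13\kb vv\}$, where $v$ runs over the six Pauli eigenstates. The POVM $\{\frac12\kb{vv}{vv}\}$ on the output of $\mc C$ implements $X_0$. Let $X$ perform $X_0$ with probability $1-q$ and return an erasure symbol otherwise. Data processing gives $B\succeq_\sigma X$.

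\textbf{Comparison with the environment.} Let $\rho_A=\sigma$, and restrict $W$ so that $\omega=\rho_W>0$. Write
\[
\rho_{AW}=\sigma\otimes\omega+\Xi,\qquad \Xi=\tfrac12\sum_{k=1}^3P_k\otimes Y_k,\qquad \Theta:=\sum_kg_\omega(Y_k)=g_{\pi_A\otimes\omega}(\Xi).
\]
Let $E_0$ be the environment of $\mc C$. There the perturbation becomes $-\Xi/3$, and the marginal is again at least $\frac34\pi$. By \eqref{bkm},
\begin{equation}\label{upper}
I(W;A)\le\tfrac43\Theta,\qquad I(W;E_0)\le\tfrac43\cdot\tfrac19\Theta .
\end{equation}
Measuring $P_k$ leaves the blocks $p_\pm\omega\pm Y_k/2$ on $W$, where $p_++p_-=1$. Put $\xi_\pm=p_\pm\omega\pm tY_k/2$. For the mutual information of $W$ with this outcome, the BKM form in \eqref{bkm} is
\[
g_{\xi_+}(Y_k/2)+g_{\xi_-}(-Y_k/2)=g_{\xi_+}(Y_k/2)+g_{\xi_-}(Y_k/2)\ge g_\omega(Y_k),
\]
by monotonicity under adding the two blocks. Integrating over $t$ and averaging over $k$ gives $I(W;X_0)\ge\Theta/6$. With \eqref{upper} and $q/(1-q)\le1/99$,
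\[
I(W;E)\le(1-q)I(W;E_0)+qI(W;A)\le(1-q)\tfrac{16}{99}\Theta\le(1-q)\tfrac16\Theta\le I(W;X).
\]
Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\subsection{Failure of degradability}
\begin{prop}
Let $\mc L$ be the complete erasure channel and $0<q\le1/100$. Then $\mc N=\mc N_{q,\mc L}$ has $\mc Q(\mc N)=(1-q)\log\frac32-q\log2>0$ and is not degradable. More generally, there are no channels $\mc D,\mc E$ and degradable $\widehat{\mc N}$ with $\mc N=\mc D\circ\widehat{\mc N}\circ\mc E$ and $\Qo(\widehat{\mc N})\le\Qo(\mc N)$.
\end{prop}
\begin{proof}
Here $I_c(\sigma,\mc L)=\phi(r)-\log2$. Since $q<\frac59(1-q)$, \eqref{cloneIc} shows that $\pi_A$ is optimal. Theorem~\ref{thm:cloner} then gives the capacity.

The second block of $\mc N^c$ is $q\cdot\id$. So a degrading map would give a completely positive map $\mc T$ and an operator $\zeta\ge0$ with $\mc T\circ\mc C+\Tr(\cdot)\zeta=q\cdot\id$. The identity has Choi rank one, so both summands are multiples of it, and $\zeta=0$. Some Kraus operator $T$ of $\mc T$ then satisfies $TC_a=z_aI$ with $(z_0,z_1)\ne(0,0)$. But $C_0|1\rangle=C_1|0\rangle$ gives $z_0|1\rangle=z_1|0\rangle$, a contradiction.

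Now suppose that $\mc D,\widehat{\mc N},\mc E$ exist, and let $E_x$ be Kraus operators of $\mc E$. The channel
\[
\widetilde{\mc N}(\rho)=\sum_x\kb xx\otimes\widehat{\mc N}(E_x\rho E_x^\dagger)
\]
is degradable. Its coherent information is an average of values $I_c(\cdot,\widehat{\mc N})$, so it is at most $\Qo(\mc N)$. Also, $\mc N$ is a post-processing of $\widetilde{\mc N}$. On a maximally entangled input, this post-processing therefore preserves the mutual information with the reference. By Petz's equality theorem \cite{Petz86}, $\widetilde{\mc N}=\mc R\circ\mc N$ for some channel $\mc R$. It follows that $\mc N^c$ is a post-processing of $\widetilde{\mc N}^c$. The chain $\mc N\to\widetilde{\mc N}\to\widetilde{\mc N}^c\to\mc N^c$ makes $\mc N$ degradable, which we have excluded.
\end{proof}

\section{Additivity and non-additivity properties for channels from nonlocal games}\label{sec:games}
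\begin{theorem}\label{thm:undec}
No algorithm decides whether a channel $\mc N$, given by Kraus operators with algebraic entries, is strongly additive. This remains true under the promise that $\mc Q(\mc N)=\Qo(\mc N)>0$, and that either $\mc N$ is strongly additive or $\Qo(\mc N\otimes\mc S)>\mc Q(\mc N)$ for some symmetric channel $\mc S$.
\end{theorem}

The capacities of the channels used here are known exactly, so the obstruction differs from the uncomputability of $\mc Q$ studied in \cite{uncomp}. That paper also surveys related undecidability results. The idea of separating quantum from classical auxiliary systems in an entropic optimization through contextuality is due to Beigi and Gohari \cite{BG}.

We use $\mathrm{MIP}^*=\mathrm{RE}$ with the commuting form of completeness proved in \cite{MIP}. From a Turing machine one can compute a finite two-player game, with a set $\Omega$ of question pairs $e=(x,y)$ of positive probability, such that the following hold.
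\begin{itemize}
\item If the machine does not halt, no finite-dimensional entangled strategy wins with probability above $1/2$.
\item If it halts, there are projective measurements $\{P^x_a\}$ and $\{R^y_b\}$ on one finite-dimensional space such that, for $(x,y)\in\Omega$, $P^x_a$ and $R^y_b$ commute, and $P^x_aR^y_b=0$ whenever the answers $(a,b)$ are rejected.
\end{itemize}
Put $n=|\Omega|$ and $\delta=(20n)^{-4}$. For a classical random accepted triple $(e,a,b)$ with quantum side information $W$, define
\[
\mathrm{def}=\big[\log n-S(e|W)\big]+S(a|xW)+S(b|yW).
\]
All three terms are nonnegative. The next lemma is proved in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
If the machine halts, some such state has $\mathrm{def}=0$. Otherwise every such state has $\mathrm{def}>\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We decide the halting problem using the supposed algorithm. If no triple is accepted, the machine does not halt. Otherwise let $\mathrm{def}_0$ be the minimum of $\mathrm{def}$ for trivial $W$, which can be computed to within $\delta/4$. Either we certify $\mathrm{def}_0<\delta$, and then the machine halts, or we certify $\mathrm{def}_0\ge\delta/2$. Assume the latter.

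Let $A'$ have a basis indexed by the accepted triples. The broadcast channel $\Lambda$ measures this basis and outputs the uniform flagged mixture of
\[
(U,V)=(e,\text{constant}),\qquad (U,V)=\big(x,(x,a)\big),\qquad (U,V)=\big(y,(y,b)\big).
\]
On any input $\rho_{A'W}$ we have $S(UW)-S(VW)=(\log n-\mathrm{def})/3$. Take $\mc G=\mc M_{\Lambda,m}$ with $\varepsilon_m\le\delta/12$, and put $v=c+\frac13\log n>0$. We bound three quantities.

\textbf{Capacity.} For $\Lambda$, the systems $Z_i$ in \eqref{tele} are classical. Conditioning on their values bounds each term by $(\log n-\mathrm{def}_0)/3$. Lemma~\ref{lem:keys} gives $\Qo(\mc G^{\otimes l})\le l(v-\delta/12)$ for all $l$.

\textbf{Halting case.} Take a state with $\mathrm{def}=0$. Given the triple, prepare two independent copies $W_1,W_2$ of its side information. Let $\mc S$ send one copy to the receiver and the other to the environment, according to a uniform flag. This channel is symmetric, and part 1) of Lemma~\ref{lem:keys} gives $\Qo(\mc G\otimes\mc S)\ge v$.

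\textbf{Non-halting case.} Apply Theorem~\ref{thm:formula} to $\mc G$, and call its two auxiliary systems $W_1,W_2$. Let $X$ be the outcome of measuring the whole output $B'=JUK$ in the standard basis. Then $S(B'W_1)\le S(XW_1)$, so
\[
\Gamma(X,\rho)\le S(XW_2)-S(E'W_2).
\]
The right side equals $S(B'W_2)-S(E'W_2)$ for the input with dephased keys. Lemmas~\ref{lem:keys} and \ref{lem:game} give $\Qp(\mc G)\le v-\delta/4$.

Now choose a Hadamard channel $\mc H$ such that $\theta=\Qo(\mc H)$ satisfies $\max\{0,v-\delta/12\}<\theta<v$. An identity channel tensored with a qubit dephasing channel of suitable rational parameter will do. Put $\mc N=\mc G\oplus\mc H$. The direct sum formula and strong additivity of $\mc H$ give $\mc Q(\mc N)=\Qo(\mc N)=\theta$, and
\[
\Qo(\mc N\otimes\mc M)=\max\{\Qo(\mc G\otimes\mc M),\ \theta+\Qo(\mc M)\}\quad\text{for all }\mc M .
\]
If the machine does not halt, $\mc N$ is strongly additive. If it halts, $\Qo(\mc N\otimes\mc S)\ge v>\theta$.
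\end{proof}

\section{Conclusion and open problems}
We have found an exact formula for the potential coherent information of every finite-dimensional channel. For channels with a full-rank optimal input, strong additivity holds exactly when a measurement lies between the output and the environment at that input.

Two questions remain for this class. First, we do not know whether the regularized statement \eqref{capadd} implies strong additivity. By the erasure argument in Theorem~\ref{thm:criterion} it implies $B\succeq_\sigma E$, and by Theorem~\ref{thm:capacity} it implies $X\succeq_\sigma E$ for some measurement $X$. We have not shown that $X$ can also be chosen with $B\succeq_\sigma X$, except for the qubit channels of Theorem~\ref{thm:qubit}. Second, the channels constructed for Theorem~\ref{thm:undec} have no full-rank optimal input, so decidability of condition \eqref{sandwich} is not settled here.

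\appendices
\section{Extendible states}\label{app:ext}
\begin{proof}[Proof of Lemma~\ref{lem:ext}]
We follow the chain-rule method of \cite{BH}. Put $d=d_{A'}$, and let $P_1,\dots,P_{d^2}$ be a Hilbert--Schmidt orthonormal basis of Hermitian operators on $A'$. A Hermitian $T$ on $A'Z$ with $\|T\|\le1$ can be written as $T=\sum_iP_i\otimes T_i$, with $\|T_i\|\le\|P_i\|_1\le\sqrt d$.

Let $\mc Y$ be the measurement of $Z$ that chooses $i$ uniformly, measures $T_i$, and records $i$ and the eigenvalue $t$. For Hermitian $\Xi$ on $A'Z$,
\[
\Tr T\Xi=\Tr\Big[\Big(d^2\sum_{i,t}t\,P_i\otimes\kb{i,t}{i,t}\Big)(\id\otimes\mc Y)(\Xi)\Big]\le d^{5/2}\|(\id\otimes\mc Y)(\Xi)\|_1 .
\]
Apply $\mc Y$ to all $k$ systems of the extension, with outcomes $Y_1,\dots,Y_k$. The chain rule gives $\sum_jI(A';Y_j|Y_{<j})\le\log d$, so some term is at most $(\log d)/k$. For that $j$, let $\omega^y$ be the state of $A'Z^{(j)}$ given $Y_{<j}=y$. These states average to $\omega$. Put $\xi=\sum_yp_y\,\omega^y_{A'}\otimes\omega^y_{Z}$. Pinsker's inequality and concavity of the square root give
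\[
\Tr T(\omega-\xi)\le d^{5/2}\sqrt{2(\log d)/k}.
\]
The separable states form a compact convex set. By the minimax theorem, one separable $\xi$ satisfies this bound for all $T$.
\end{proof}

\section{Entropies and nonlocal games}\label{app:game}
\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\omega_{eab}$ be the unnormalized states of $W$, and put $\omega_e=\sum_{a,b}\omega_{eab}$ and $\omega=\sum_e\omega_e$.

If the machine halts, take $\omega_{eab}=P^x_aR^y_b/(nd_W)$. Then $e$ is uniform and independent of $W$. Measuring $P^x$ determines $a$, and measuring $R^y$ determines $b$. So $\mathrm{def}=0$.

Conversely, suppose $\mathrm{def}\le\delta$. Pinsker's inequality gives $\sum_e\|\omega_e-\omega/n\|_1\le\sqrt{2\delta}$. The optimal probability of guessing $a$ from $xW$ is at least $\exp(-S(a|xW))\ge1-\delta$ \cite{KRS}, and likewise for $b$. So there are POVMs $\{P^x_a\}$ and $\{R^y_b\}$ on $W$ that guess $a$ and $b$, each with error at most $\delta$. After appending a pure ancilla to $W$, we may take them to be projective.

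The gentle measurement lemma gives $\sum_{e,a,b}\|\omega_{eab}-P^x_a\omega_{eab}P^x_a\|_1\le2\sqrt\delta$. Put $\omega_e'=\sum_aP^x_a\omega_eP^x_a$. Then
\[
\sum_e\|\omega'_e-\omega/n\|_1\le2\sqrt\delta+\delta+\sqrt{2\delta}\le5\sqrt\delta .
\]
Since $\omega'_e$ commutes with $P^x_a$, summing over accepted triples gives
\[
\sum\Tr\big(\sqrt{\omega'_e}\,P^x_a\sqrt{\omega'_e}\,R^y_b\big)=\sum\Tr\big(P^x_a\omega_eP^x_aR^y_b\big)\ge\sum\Tr\big(P^x_a\omega_{eab}P^x_aR^y_b\big)\ge1-3\sqrt\delta .
\]
The left side is the expectation, in the Hilbert--Schmidt unit vector $\bigoplus_e\sqrt{\omega'_e}$, of the projection that acts on block $e$ by $Y\mapsto\sum_{(a,b)\text{ accepted}}P^x_aYR^y_b$. By the Powers--St{\o}rmer inequality $\|\sqrt\xi-\sqrt{\xi'}\|_2^2\le\|\xi-\xi'\|_1$, this vector is within $\sqrt5\,\delta^{1/4}$ of $\bigoplus_e\sqrt{\omega/n}$. Hence
\[
\frac1n\sum\Tr\big(\sqrt\omega\,P^x_a\sqrt\omega\,R^y_b\big)\ge1-3\sqrt\delta-2\sqrt5\,\delta^{1/4}\ge1-8\delta^{1/4}.
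\]
This is the winning probability, for uniform $e\in\Omega$, of the strategy with state $(\sqrt\omega\otimes I)\sum_i|ii\rangle$ and measurements $P^x$ and $(R^y)^T$. Under any distribution on $\Omega$, the strategy loses with probability at most $8n\delta^{1/4}=2/5$. So the machine halts.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Lloyd} S. Lloyd, ``Capacity of the noisy quantum channel,'' \emph{Phys. Rev. A} 55, 1613 (1997).
\bibitem{Shor02} P. W. Shor, ``The quantum channel capacity and coherent information,'' MSRI lecture (2002).
\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51, 44 (2005).
\bibitem{DSS} D. P. DiVincenzo, P. W. Shor and J. A. Smolin, ``Quantum-channel capacity of very noisy channels,'' \emph{Phys. Rev. A} 57, 830 (1998).
\bibitem{SY} G. Smith and J. Yard, ``Quantum communication with zero-capacity channels,'' \emph{Science} 321, 1812 (2008).
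\bibitem{SS09} G. Smith and J. A. Smolin, ``Extensive nonadditivity of privacy,'' \emph{Phys. Rev. Lett.} 103, 120503 (2009).
\bibitem{LLSSS} F. Leditzky, D. Leung, V. Siddhu, G. Smith and J. A. Smolin, ``Generic nonadditivity of quantum capacity in simple channels,'' \emph{Phys. Rev. Lett.} 130, 200801 (2023).
\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.} 256, 287 (2005).
\bibitem{Watanabe} S. Watanabe, ``Private and quantum capacities of more capable and less noisy quantum channels,'' \emph{Phys. Rev. A} 85, 012326 (2012).
\bibitem{CLS} A. Cross, K. Li and G. Smith, ``Uniform additivity in classical and quantum information,'' \emph{Phys. Rev. Lett.} 118, 040501 (2017).
\bibitem{HRF} C. Hirche, C. Rouz\'e and D. Stilck Fran\c ca, ``On contraction coefficients, partial orders and approximation of capacities for quantum channels,'' \emph{Quantum} 6, 862 (2022).
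\bibitem{ZW} C. Zhu and X. Wang, ``Quantum incapacity from observable shadows,'' arXiv:2607.24693.
\bibitem{BLL} S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith and M. Tomamichel, ``Single-letter quantum capacity of low-noise channels,'' arXiv:2612.22841.
\bibitem{low} ``Quantum capacity of all low-noise channels: exact solution and high orders,'' arXiv:2612.20522.
\bibitem{BHTW} K. Br\'adler, P. Hayden, D. Touchette and M. M. Wilde, ``Trade-off capacities of the quantum Hadamard channels,'' \emph{Phys. Rev. A} 81, 062312 (2010).
\bibitem{WY} A. Winter and D. Yang, ``Potential capacities of quantum channels,'' \emph{IEEE Trans. Inf. Theory} 62, 1415 (2016).
\bibitem{SW} G. Smith and P. Wu, ``Additivity of quantum capacities in simple non-degradable quantum channels,'' arXiv:2409.03927.
\bibitem{SSW} G. Smith, J. A. Smolin and A. Winter, ``The quantum capacity with symmetric side channels,'' \emph{IEEE Trans. Inf. Theory} 54, 4208 (2008).
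\bibitem{FW} M. Fukuda and M. M. Wolf, ``Simplifying additivity problems using direct sum constructions,'' \emph{J. Math. Phys.} 48, 072101 (2007).
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.} 8, 171 (1958).
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press (2017).
\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.} 347, 291 (2016).
\bibitem{Petz96} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.} 244, 81 (1996).
\bibitem{GR} L. Gao and C. Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' \emph{Arch. Ration. Mech. Anal.} 245, 183 (2022).
\bibitem{AMTW} A. Ambainis, M. Mosca, A. Tapp and R. de Wolf, ``Private quantum channels,'' \emph{Proc. FOCS}, 547 (2000).
\bibitem{Shor04} P. W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.} 246, 453 (2004).
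\bibitem{Hirche} C. Hirche, ``Quantum estimation, channel orders, and private capacity,'' arXiv:2610.03706.
\bibitem{BCY} F. G. S. L. Brand\~ao, M. Christandl and J. Yard, ``Faithful squashed entanglement,'' \emph{Commun. Math. Phys.} 306, 805 (2011).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' \emph{Commun. Math. Phys.} 353, 469 (2017).
\bibitem{Iyer} S. Iyer, S. Ghosal, R. G. Ahmed, A. Meiburg and G. Smith, ``Symmetric-side channels, Fisher informations and dimensionality,'' arXiv:2612.21041.
\bibitem{GM} R. D. Gill and S. Massar, ``State estimation for large ensembles,'' \emph{Phys. Rev. A} 61, 042312 (2000).
\bibitem{Petz86} D. Petz, ``Sufficiency of channels over von Neumann algebras,'' \emph{Quart. J. Math.} 39, 97 (1988).
\bibitem{uncomp} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
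\bibitem{BG} S. Beigi and A. Gohari, ``On dimension bounds for auxiliary quantum systems,'' \emph{IEEE Trans. Inf. Theory} 60, 368 (2014).
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory} 55, 4337 (2009).
\end{thebibliography}
\end{document}
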